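# Provable maximum-likelihood estimation of RNA reactivities under random priming and windowed or tapered size selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a single primer and no loss of fragments, the maximum-likelihood (ML) reactivities of a SHAPE-Seq experiment have a closed form. We study the same drop-off model with arbitrary primer positions, unknown priming frequencies in each channel, and size selection. We assume that both ends of every read are known, and that the probability of retaining a fragment is known and does not increase with length beyond a minimum length. The likelihood can then have suboptimal local maxima, and setting negative reactivities to zero need not give the ML estimate. Nevertheless, for every dataset, parameters attaining at least $1-\varepsilon$ times the optimal likelihood can be found in time polynomial in the input size, the number of reads, and $1/\varepsilon$. For connected data we also give a monotone iteration with closed-form steps. It converges to the unique ML estimate if the unconstrained reactivities are nonnegative, and also for sufficiently deep data from a fixed model with overlapping windows and positive drop-off. If each primer may have its own unimodal retention curve, approximation within a factor of 2 is NP-hard.

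chemical mapping | SHAPE-Seq | truncated data | hazard rate order | submodular optimization

In SHAPE-Seq, a reagent forms adducts at flexible nucleotides of an RNA, and reverse transcriptase (RT) stops at the first adduct it meets. Natural stops are measured in an untreated control. Aviran et al. (1) modeled this experiment with a single primer at the 3′ end. Their main theorem gives the unique ML estimate in closed form, provided that the resulting reactivities are nonnegative. Aviran, Lucks, and Pachter (2) removed the proviso: negative values are set to zero, and the two channels are pooled at those sites. This is the two-sample case of estimation under hazard rate ordering (3). A related formula combines stops with mutations (4).

Ref. 1 proposed extending the method to random priming, which is used for long RNAs and transcriptomes. Later work modeled such protocols (5, 6). In particular, PROBer (6) accounts for size selection and ambiguous mapping and is fitted by expectation maximization. We know of no guarantee of global optimality once long fragments are discarded. The difficulty is that the probability of recording a fragment then depends on many sites at once, so the likelihood no longer separates by site.

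For one channel alone, this is the classical problem of truncated or selection-biased sampling (7–11), which is concave in the logarithms of the stop distribution. Nonnegativity of the reactivities couples the two channels through a constraint that is not convex in those coordinates. In hazard coordinates the constraint is linear, but concavity is lost.

In this work, we solve the coupled problem by showing that the log-likelihood is supermodular in the hazards. Theorem 1 extends the main theorem of ref. 1, and its completion in ref. 2, to random priming with size selection. Theorem 2 approximates the global optimum in polynomial time with no condition on the counts. Both theorems require known retention curves that are nonincreasing beyond a minimum length, and Theorem 3 shows that Theorem 2 cannot be extended to arbitrary unimodal curves unless P = NP. The optimization tools are due to Topkis (12), Bach (13, 14), and the authors of refs. 15 and 16.

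## Modeling Drop-Off and Modification

Sites are numbered $1,\dots,n$ from the 3′ end. A fragment *ends at* $k\le n$ if RT stops at site $k$, and it ends at $n+1$ if RT runs off the molecule. The parameters of ref. 1 are the drop-off propensities $\Gamma=(\gamma_k)$, the distribution of relative reactivities $\Theta=(\theta_k)$, and the Poisson modification rate $c$.

By Poisson splitting, sites are modified independently (2). Having reached site $k$ in channel $\sigma\in\{+,-\}$, RT therefore stops there with probability $h^\sigma_k=1-e^{-r^\sigma_k}$, where

$$r^-_k=-\log(1-\gamma_k),\qquad r^+_k=r^-_k+c\,\theta_k. \tag{1}$$

We take $\gamma_k<1$ and admit $c=0$, so the feasible set is

$$\mathcal F=\{(r^+,r^-):\ 0\le r^-\le r^+\}.$$

Inequalities between vectors are coordinatewise. A point of $\mathcal F$ determines $\Gamma$ and $c=\sum_k(r_k^+-r_k^-)$, and it determines $\Theta$ when $c>0$.

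We omit $\sigma$ when discussing one channel. With $h_{n+1}=1$, the stop distribution is

$$f_k=h_k\prod_{l<k}(1-h_l),\qquad 1\le k\le n+1 .$$

## Modeling Priming and Size Selection

A *class* consists of the fragments of one channel that share a primer position and a size-selection step. Each class $i$ has its own unknown abundance. A fragment of class $i$ that ends at $k$ is retained with known probability $w_{ik}$, which we take to be zero at positions up to the primer. Constant factors are absorbed by the abundance, so we normalize $\max_k w_{ik}=1$. Let $u_i$ be the first $k$ with $w_{ik}>0$, and let $w_{\min}$ be the smallest positive weight over all classes.

We call the retention curve of class $i$ *falling* if

$$1=w_{i,u_i}\ge w_{i,u_i+1}\ge\dots\ge w_{i,n+1}\ge0,$$

and *flat* if all these weights equal 1. Falling curves include every window of accepted lengths, with or without a gradual loss of longer fragments.

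We observe the class and the end of each of $N\ge1$ reads, and we ignore classes without reads. Given its class $i$, a read ends at $k$ with probability

$$p_{ik}=\frac{w_{ik}f_k}{\sum_j w_{ij}f_j}=\frac{w_{ik}\,h_k\prod_{l=u_i}^{k-1}(1-h_l)}{Z_i}, \tag{2}$$

where summation by parts gives

$$Z_i=\sum_{j\ge u_i}w_{ij}h_j\prod_{l=u_i}^{j-1}(1-h_l)=w_{i,u_i}-\sum_{v=u_i}^{n}(w_{iv}-w_{i,v+1})\,e^{-(r_{u_i}+\dots+r_v)}. \tag{3}$$

The abundances can reproduce the observed class frequencies for any $r$. Maximizing over them leaves, up to a constant factor, the likelihood

$$\mathcal L(r^+,r^-)=\prod_{\text{reads }(i,k)}p_{ik}=\exp\big(\ell^+(r^+)+\ell^-(r^-)\big). \tag{4}$$

With one flat class per channel and $u_i=1$, this is the likelihood of ref. 1.

In a given channel, let $N_i$ be the number of reads of class $i$. Let $A_k$ be the number of reads that end at $k$, written $X_k$ in the $(+)$ channel and $Y_k$ in the $(-)$ channel. Let $R_k$ be the number of reads that *pass* $k$, meaning that $u_i\le k$ and the read ends after $k$. On the domain

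$$\Omega=\{r\in[0,\infty)^n:\ r_k>0\text{ whenever }A_k>0\}$$

every $Z_i$ is positive, and with $0\log0=0$,

$$\ell(r)=\text{const}+\sum_{k=1}^n\big[A_k\log(1-e^{-r_k})-R_kr_k\big]-\Phi(r),\qquad \Phi=\sum_iN_i\log Z_i. \tag{5}$$

Outside $\Omega^+\times\Omega^-$ we set $\mathcal L=0$. Finally, define the corrected read-through count

$$D_k(r)=R_k+\frac{\partial\Phi}{\partial r_k}=R_k+\sum_{i:\,u_i\le k}\frac{N_i}{Z_i}\sum_{v=k}^n(w_{iv}-w_{i,v+1})\,e^{-(r_{u_i}+\dots+r_v)}. \tag{6}$$

## Maximum-Likelihood Estimation

Ref. 1 assumes that each channel contains a complete fragment. The analogous assumption here is a graph condition of the kind used in refs. 10 and 11.

Let $K\subseteq\{1,\dots,n+1\}$ be the set of positions at which reads of a channel end. For $k,j\in K$, draw an arc $k\to j$ if some read ends at $k$ and its class $i$ has $w_{ij}>0$. The data are *connected* if, in each channel, this graph is strongly connected and $R_k>0$ for all $k\le n$. In particular, $n+1\in K$. For the design of ref. 1, connectedness means exactly that $X_{n+1},Y_{n+1}>0$.

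**Algorithm 1:**

1. Set $D_k^\pm=R_k^\pm$ for all $k\le n$.
2. For each $k$, set
$$r_k^+=\log\left(1+\max\left\{\frac{X_k}{D_k^+},\frac{X_k+Y_k}{D_k^++D_k^-}\right\}\right),\qquad r_k^-=\log\left(1+\min\left\{\frac{Y_k}{D_k^-},\frac{X_k+Y_k}{D_k^++D_k^-}\right\}\right). \tag{7}$$
3. Recompute $D_k^\pm$ from Eq. **6** and return to step 2.

Let $T$ be the map on $\mathcal F\cap(\Omega^+\times\Omega^-)$ that applies Eq. **6** and then Eq. **7**. Its single-channel counterpart on $\Omega^\sigma$ is

$$T^\sigma_k(r)=\log\big(1+A_k/D_k(r)\big).$$

For windows, the equation $T^\sigma(r)=r$ is a form of the hazard equation of Efron and Petrosian (9).

**Theorem 1.** *Suppose that the retention curves are falling and the data are connected.*

*(a) The likelihood attains its maximum on $\mathcal F$, and every local maximizer is a fixed point of $T$. The iterates of Algorithm 1 decrease to the largest fixed point $r^\circ$, and their likelihoods are nondecreasing.*

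*(b) Each $\ell^\sigma$ has a unique maximizer $\hat r^\sigma$. Every fixed point of $T$ satisfies $r^+\ge\hat r^+$ and $r^-\le\hat r^-$.*

*(c) If $\hat r^+\ge\hat r^-$, then $r^\circ=(\hat r^+,\hat r^-)$. If all curves are flat, then $r^\circ$ is the first iterate. In either case $r^\circ$ is the only fixed point, and hence the only local or global maximizer.*

We first establish two lemmas. Write $r\vee s$ and $r\wedge s$ for the coordinatewise maximum and minimum, and put

$$Q(s\mid r)=\sum_{k=1}^n\big[A_k\log(1-e^{-s_k})-D_k(r)\,s_k\big].$$

**Lemma 1.** *For falling curves, arbitrary counts, and $r,s\in\Omega$:*

*(i) $D_k\ge R_k$, and $D_k$ is nonincreasing in every coordinate;*

*(ii) $\ell(r\vee s)+\ell(r\wedge s)\ge\ell(r)+\ell(s)$;*

*(iii) $\ell(s)-\ell(r)\ge Q(s\mid r)-Q(r\mid r)$.*

**Proof:** The differences $w_{iv}-w_{i,v+1}$ in Eq. **3** are nonnegative, so $Z_i$ is nondecreasing and concave in $r$. The numerators in Eq. **6** are nonnegative and nonincreasing. This proves (i).

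For (ii), let $d=r\vee s-s=r-r\wedge s\ge0$. By (i),

$$\Phi(r\vee s)-\Phi(s)=\int_0^1 d\cdot\nabla\Phi(s+td)\,dt\le\int_0^1 d\cdot\nabla\Phi(r\wedge s+td)\,dt=\Phi(r)-\Phi(r\wedge s).$$

The other terms of Eq. **5** each involve one coordinate, so they contribute equally to both sides of (ii).

Finally, $\Phi$ is concave, so $\Phi(s)-\Phi(r)\le(s-r)\cdot\nabla\Phi(r)$. This is (iii). ∎

**Lemma 2.** *Under the assumptions of Theorem 1:*

*(i) If $r$ is not fixed by $T^\sigma$, then $\ell^\sigma$ exceeds $\ell^\sigma(r)$ at all other points of the segment from $r$ to $T^\sigma(r)$. The same holds for $T$ and $\mathcal L$.*

*(ii) For $0<\delta\le 1$, the set of $r\in\Omega$ with $p_{ik}\ge\delta$ for every observed pair $(i,k)$ is compact. Consequently, the superlevel sets of $\ell$ are compact.*

*(iii) $T^\sigma$ has exactly one fixed point, which is the unique maximizer of $\ell^\sigma$.*

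**Proof:** (i) Since $D_k>0$, the $k$th term of $Q(\cdot\mid r)$ is concave and has the unique maximizer $\log(1+A_k/D_k)$. Thus $T^\sigma(r)$ uniquely maximizes $Q^\sigma(\cdot\mid r)$.

Maximizing $Q^++Q^-$ over $\mathcal F$ also separates by site, as in ref. 2. If $X_k/D_k^+\ge Y_k/D_k^-$, the two separate maximizers are feasible. Otherwise concavity forces $s_k^+=s_k^-$, and the unique optimum is given by the pooled ratio $(X_k+Y_k)/(D_k^++D_k^-)$. This ratio lies between the separate ratios, so Eq. **7** describes both cases. The claim now follows from concavity of $Q$ and Lemma 1(iii).

(ii) If $(i,k)$ is observed and $w_{ij}>0$, then Eq. **2** gives $f_k\ge\delta w_{\min}f_j$. Choose $j$ with $f_j\ge1/(n+1)$. Either $j=n+1\in K$, or some read passes $j$, and its class has $w_{ij}>0$ because its curve is falling. In both cases some $k\in K$ has $f_k\ge\delta w_{\min}/(n+1)$. Strong connectivity then yields

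$$f_k\ge\frac{(\delta w_{\min})^{n+1}}{n+1}\qquad\text{for all }k\in K.$$

Since $f_k\le r_k$ for $k\le n$ and $f_{n+1}=e^{-\sum_k r_k}$, the set lies in a compact subset of $\Omega$. It is closed by continuity. All $p_{ik}$ are at most 1, so a lower bound on $\ell$ gives a positive lower bound on each observed $p_{ik}$.

(iii) A maximizer exists by (ii), and it is a fixed point by (i). Uniqueness follows from the classical log-linear argument (10). A fixed point lies on the face of $\Omega$ where $r_k=0$ for $k\notin K$, and it is a stationary point of $\ell$ on that face. The variables $\varphi_k=\log(f_k/f_{n+1})$, for $k\in K\setminus\{n+1\}$, map this face diffeomorphically onto a Euclidean space. In these variables, the second derivative of $\ell$ in a direction $x$, with $x_{n+1}=0$, is

$$-\sum_iN_i\operatorname{Var}_{k\sim p_{i\cdot}}(x_k). \tag{8}$$

This vanishes only if $x$ is constant along every arc, which forces $x=0$. Hence $\ell$ is strictly concave in $\varphi$ and has at most one stationary point on the face. ∎

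**Proof of Theorem 1:** The maps $T$ and $T^\sigma$ are continuous, and they preserve order by Lemma 1(i). For any of these maps, if the image of a point is comparable to the point, then its orbit is monotone. By Lemma 2 the orbit stays in a compact superlevel set, so it converges to a fixed point.

(a) A maximizer exists by Lemma 2(ii). Points of positive likelihood are dense in $\mathcal F$, so every local maximizer has positive likelihood, and it is fixed by Lemma 2(i).

Let $r^{(1)}$ be the first iterate. Since $D_k\ge R_k$, we have $T(r)\le r^{(1)}$ for all $r$. The orbit of $r^{(1)}$ therefore decreases to a fixed point $r^\circ$, with nondecreasing likelihood. Any fixed point lies below $r^{(1)}$, hence below every iterate, and hence below $r^\circ$.

(b) The first statement is Lemma 2(iii). If $T(r)=r$, then Eq. **7** gives $T^+(r^+)\le r^+$ and $T^-(r^-)\ge r^-$. The $T^+$-orbit of $r^+$ decreases to a fixed point, which must be $\hat r^+$. Likewise, the $T^-$-orbit of $r^-$ increases to $\hat r^-$.

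(c) Suppose that $\hat r^+\ge\hat r^-$ and $T(r)=r$. If $X_k/D_k^+<Y_k/D_k^-$ at some site, then $r_k^+=r_k^-$, whereas (b) gives

$$r_k^+>T_k^+(r^+)\ge T_k^+(\hat r^+)=\hat r_k^+\ge\hat r_k^-\ge r_k^-.$$

So there is no such site. Then $T^\sigma(r^\sigma)=r^\sigma$ in both channels, and $r^\sigma=\hat r^\sigma$. If instead all curves are flat, then $D_k=R_k$ and $T$ is constant. ∎

When some true reactivities are zero, the true parameter lies on the boundary of $\mathcal F$, and deep sequencing does not ensure that $\hat r^+\ge\hat r^-$. Algorithm 1 is nevertheless eventually exact.

**Corollary 1.** *Fix $n$, a finite set of classes with falling curves, and a true parameter $r^{\mathrm{tr}}\in\mathcal F$ with all $\gamma_k>0$. Suppose that for each channel and each $k\le n$, some class has $w_{ik}w_{i,k+1}>0$. Draw reads independently from the model, with a fixed positive probability for each class. Then, almost surely, $r^\circ$ is the unique global maximizer for all sufficiently large $N$, and $r^\circ\to r^{\mathrm{tr}}$.*

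**Proof:** The preceding proofs apply to nonnegative real counts, and $T$ is unchanged when all counts are divided by $N$. Almost surely, the normalized counts converge to their expectations, and eventually every pair with $w_{ik}>0$ is observed. The limiting counts are connected. By Gibbs' inequality, $r^{\mathrm{tr}}$ maximizes the limiting likelihood in each channel. Theorem 1(c) then shows that it is the only fixed point of the limiting map.

Let $r^*$ be any maximizer at depth $N$. The inequality $\mathcal L(r^*)\ge\mathcal L(r^{\mathrm{tr}})$ bounds every observed $p_{ik}(r^*)$ away from zero, uniformly for large $N$. Also $r^*\le r^\circ\le r^{(1)}$, and $r^{(1)}$ stays bounded. By Lemma 2(ii), $r^*$ and $r^\circ$ therefore remain in a fixed compact subset of $(0,\infty)^{2n}$. On this set $T$ converges uniformly to the limiting map, so both points converge to $r^{\mathrm{tr}}$.

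At $r^{\mathrm{tr}}$ the limiting log-likelihood has zero gradient, so Eq. **8** implies that its Hessian in $r$ is negative definite. For large $N$, the function $\log\mathcal L$ is thus strictly concave on a fixed ball around $r^{\mathrm{tr}}$. A fixed point of $T$ maximizes $Q^++Q^-$ over $\mathcal F$, and at that point $Q^++Q^-$ has the same gradient as $\log\mathcal L$. Each fixed point therefore satisfies the first-order optimality condition on $\mathcal F$. By strict concavity, the ball contains at most one such point, so $r^*=r^\circ$. ∎

At a given depth, Algorithm 1 may miss the global maximum (see *Results*). The next algorithm has a guarantee for all data. Assume that the weights are rational and, without loss of generality, that $1/\varepsilon$ is an integer.

**Algorithm 2:**

1. Set $\eta=\varepsilon/(3N)$ and $\tau=\varepsilon w_{\min}/(12n^2N)$. Let $J$ be the least integer with $(1-\eta)^J\le\tau^{2n}$, and let $G=\{(1-\eta)^j:1\le j\le J\}$.
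2. Encode each feasible point whose stop probabilities all lie in $G$ by the set
$$U=\{(\sigma,k,g):\ g\in G,\ \min G<g\le h_k^\sigma\}.$$
3. Minimize $-\log\mathcal L$ over these sets to within $\varepsilon/3$ by submodular minimization, as specified in the proof below. Return the corresponding stop probabilities.

**Theorem 2.** *For falling retention curves, every dataset, and $0<\varepsilon<1$, Algorithm 2 returns a feasible point with*

$$\mathcal L\ge(1-\varepsilon)\sup_{\mathcal F}\mathcal L .$$

*Its running time is polynomial in $n$, $N$, $1/\varepsilon$, and the bit length of the weights.*

Connectedness is not assumed here. The supremum may be approached only as several stop probabilities tend to zero at different rates, so we must first show that a small grid suffices.

**Lemma 3.** *For falling curves, some feasible point with all stop probabilities in $G$ has $\mathcal L\ge(1-2\varepsilon/3)\sup_{\mathcal F}\mathcal L$.*

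**Proof:** By continuity, the supremum is unchanged if all $2n$ stop probabilities are required to be positive. Since the grid is finite, it suffices to approximate each such point.

List the distinct stop probabilities as $b_1>\dots>b_m$, with $m\le2n$, and put $b_0=1$. For $j=1,\dots,m$ in turn, perform the following operation on the current values. If $b_j<\tau b_{j-1}$, multiply every value that is at most $b_j$ by $\lambda=\tau b_{j-1}/b_j>1$. This preserves the order of all values, and hence feasibility.

Consider the effect of one operation on a read $(i,k)$, using the second expression in Eq. **2**. Write $b=b_{j-1}$. Each altered value is at most $\tau b$ after the operation, so the product $\prod(1-h_l)$ is multiplied by at least $1-n\tau$. There are two cases.

- If $h_k$ is altered, it is multiplied by $\lambda$. Each term of the first sum in Eq. **3** is multiplied by at most $\lambda$. Thus $h_k/Z_i$ does not decrease.
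- If $h_k$ is not altered, then $h_k\ge b$; this includes $k=n+1$. Because the curve is falling,
$$Z_i\ge w_{ik}\Big(1-\prod_{l=u_i}^k(1-h_l)\Big)\ge w_{\min}b.$$
The operation increases $Z_i$ by at most $n\tau b$, so it multiplies $Z_i$ by at most $1+n\tau/w_{\min}$.

In both cases $p_{ik}$ is multiplied by at least $1-2n\tau/w_{\min}$. Over all reads and operations, $\mathcal L$ is multiplied by at least $1-4n^2N\tau/w_{\min}=1-\varepsilon/3$. All values now lie in $[\tau^{2n},1)$.

Next round every value down to $G$, which again preserves feasibility. The products $\prod(1-h_l)$ do not decrease, the $Z_i$ do not increase, and each $h_k$ is multiplied by at least $1-\eta$. Hence $\mathcal L$ is multiplied by at least $(1-\eta)^N\ge1-\varepsilon/3$. ∎

**Proof of Theorem 2:** We use the following result (15, 16). Given a directed graph, consider the family of vertex sets that no arc leaves. A rational-valued submodular function on this family, given by an evaluation oracle, can be minimized in time polynomial in the size of the graph and the bit length of the function values. The threshold encoding that reduces our problem to this one is standard (13, 14).

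Let $E$ be the set of triples $(\sigma,k,g)$ with $k\le n$ and $g\in G\setminus\{\min G\}$. Then

$$|E|\le 2nJ=O\Big(\frac{n^2N}{\varepsilon}\log\frac{2nN}{\varepsilon w_{\min}}\Big).$$

Feasible grid points correspond exactly to the subsets of $E$ that are closed under the implications

$$(\sigma,k,g)\Rightarrow(\sigma,k,g')\ \text{ for }g'<g,\qquad(-,k,g)\Rightarrow(+,k,g).$$

Coordinatewise maxima and minima correspond to unions and intersections. By Lemma 1(ii), $\Psi(U)=-\log\mathcal L$ is submodular on this family.

It remains to deal with the irrational values of $\Psi$. Put $\delta=\varepsilon/(3(2+|E|^2))$. At a grid point, $\mathcal L$ is a positive rational number of polynomial bit length. We can therefore compute, deterministically and in polynomial time, a multiple $\tilde\Psi(U)$ of $\delta$ within $\delta$ of $\Psi(U)$. We minimize

$$\tilde\Psi(U)+2\delta\,|U|\,(|E|-|U|). \tag{9}$$

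For incomparable $U$ and $V$, the second term adds $4\delta|U\setminus V||V\setminus U|\ge4\delta$ to the slack in the submodular inequality, which covers the four rounding errors. For comparable sets the inequality is an identity. So the function in Eq. **9** is submodular, and the cited result applies.

Its minimizer minimizes $\Psi$ to within $2\delta+\delta|E|^2/2\le\varepsilon/3$. By Lemma 3, the likelihood of the returned point is at least $e^{-\varepsilon/3}(1-2\varepsilon/3)\ge1-\varepsilon$ times the supremum. ∎

## Results

We now show that local optimization can fail even for a fixed window, and that Theorem 2 needs a restriction on the curves.

**A suboptimal local maximum.** Let $n=3$. In each channel, let class $k\in\{1,2,3\}$ retain exactly the fragments that end at $k$ or $k+1$. The following counts are connected.

| Class $k$ | $(+)$ reads ending at $k$, $k+1$ | $(-)$ reads ending at $k$, $k+1$ |
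|---|---|---|
| 1 | 100, 300 | 300, 100 |
| 2 | 390, 6 | 394, 2 |
| 3 | 3, 5 | 5, 3 |

**Proposition 1.** *For these data, $\hat r_k^+<\hat r_k^-$ at every site, and $\mathcal L$ has a strict local maximum with $c=0$. However, every global maximizer has $c>0$, and $\max_{\mathcal F}\mathcal L>e^{58}\mathcal L(r^\circ)$.*

**Proof:** Put $q_k=f_{k+1}/f_k$ and $z_k=1/h_k$. Then $z_4=1$ and $z_k=1+q_kz_{k+1}$, and feasibility means $z^+\le z^-$. Class $k$ contributes a binomial likelihood with success probability $q_k/(1+q_k)$. The separate estimates are therefore $\hat q^+=(3,\frac1{65},\frac53)$ and $\hat q^-=(\frac13,\frac1{197},\frac35)$. They give $\hat z_k^+>\hat z_k^-$ for $k=1,2,3$, which is the first claim.

The best point with $c=0$ is the pooled estimate $\bar r$, with $q=(1,\frac1{98},1)$ in both channels. Use the coordinates $\log q_k$, and consider the convex function

$$g=\log(z_1-1)=\log q_1+\log(1+q_2+q_2q_3).$$

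At $\bar r$ we have $\nabla g=(1,0.02,0.01)$ and $\nabla\ell^\pm=\pm(100,2,1)$. Hence

$$\Lambda=(\ell^+-100g^+)+(\ell^-+100g^-)$$

is stationary at $\bar r$. Its first summand is strictly concave. At $\bar r$, the negative Hessian of its second summand is

$$\begin{pmatrix}100&0&0\\0&\frac{392}{99}-1.96&-0.98\\0&-0.98&1.01\end{pmatrix},$$

which is positive definite. Since $\log\mathcal L\le\Lambda$ on $\mathcal F$, with equality at $\bar r$, the point $\bar r$ is a strict local maximizer. Theorem 1(a) gives $r^\circ\ge\bar r$.

Define the deficit $\Delta=\ell^+(\hat r^+)+\ell^-(\hat r^-)-\log\mathcal L$. Any feasible $r\ge\bar r$ has $z_2^-\le50/49$, so

$$q_1^+\le q_1^+z_2^+\le q_1^-z_2^-\le\tfrac{50}{49}\,q_1^-.$$

The class-1 success probabilities thus satisfy $p^+-p^-\le\frac14\log\frac{50}{49}<0.01$. By Pinsker's inequality,

$$\Delta\ge800\big[(\tfrac34-p^+)^2+(p^--\tfrac14)^2\big]\ge400\,(0.49)^2>96.$$

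This applies to both $\bar r$ and $r^\circ$.

Now keep the separate estimates, except for $q_3^-=1969$. Then $z^+=(\frac{268}{65},\frac{203}{195},\frac83)$ and $z^-=(\frac{14}3,11,1970)$, so the point is feasible. Only one class contributes to its deficit, which is at most $5\log1970+3\log\frac{1970}{1969}<38$. ∎

**Curves that rise and then fall.** If all curves are nondecreasing, Eq. **3** makes each $Z_i$ log-convex, and the ML problem is concave in $r$. Falling curves are covered by Theorem 2. Combining the two shapes gives a hard problem. Call a curve *unimodal* if it is nondecreasing up to some position and nonincreasing afterward.

**Theorem 3.** *If each class may have its own unimodal curve with rational weights, then approximating $\sup_{\mathcal F}\mathcal L$ within a factor of 2 is NP-hard. This holds for connected data with counts written in unary.*

**Proof:** We reduce from vertex cover, which is NP-complete (17). Take a graph with vertices $v=1,\dots,\nu$ and edges $e=1,\dots,m$, where $\nu\ge2$.

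*Construction.* The sites are, in order, a reference site $o$, one site for each vertex, and three sites $e_0,e_1,e_2$ for each edge. Thus $n=1+\nu+3m$. Put $g=\nu+1$, $M=8\nu g$, and $\zeta=g/M=1/(8\nu)$. Assign the levels

$$\lambda_o=0,\qquad\lambda_v=gv,\qquad\lambda_{e_0}=\lambda_{e_1}=\lambda_{e_2}=g(\nu+e),\qquad\lambda_{n+1}=g(\nu+m+1).$$

A *test* $(a,b,t,\mu)$, with $a<b$ and an integer $t\ge0$, is a class with weight $B^{-t}$ on $a,\dots,b-1$, weight 1 at $b$, and weight 0 elsewhere. It has $\mu$ reads ending at $a$ and $\mu$ reads ending at $b$. Its curve is unimodal, and its likelihood is

$$P=\left[\frac{f_a\,B^tf_b}{\big(\sum_{a\le k<b}f_k+B^tf_b\big)^2}\right]^\mu .$$

Call $d=|\log_B(f_a/f_b)-t|$ its deviation. Then

$$P\le B^{-\mu d}\ \text{ always},\qquad P\ge(n+1)^{-2\mu}B^{-\mu d}\ \text{ if }f_k\le f_a\text{ for }a<k<b. \tag{10}$$

Write $\xi_k=\log_B(f_k^-/f_o^-)+\lambda_k$. The $(-)$ channel consists of the following tests.

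| Test | Range | Deviation |
|---|---|---|
| $(o,v,\lambda_v,1)$ | each vertex $v$ | $\lvert\xi_v\rvert$ |
| $(o,e_0,\lambda_{e_0}-1,M)$ | each edge $e$ | $\lvert\xi_{e_0}-1\rvert$ |
| $(v,e_s,\lambda_{e_s}-\lambda_v,M)$ | $v$ the $s$th endpoint of $e$, $s=1,2$ | $\lvert\xi_{e_s}-\xi_v\rvert$ |
| $(o,n+1,\lambda_{n+1},M)$ | once | $\lvert\xi_{n+1}\rvert$ |

The $(+)$ channel consists of the tests $(k,k+1,t_k,M)$ for $k\le n$, where $t_k=0$ at the sites $e_0$ and $t_k=g+1$ elsewhere.

The data are connected. The number $N$ of reads is polynomial and does not depend on $B$. Set $B=16(n+1)^{4N}$, so that all weights have polynomial bit length. Let $S_k=\sum_{l>k}f_l$. Since $f_k/S_k=h_k/(1-h_k)$, feasibility means $f_k^-/S_k^-\le f_k^+/S_k^+$ for all $k\le n$. Fix an integer $j$ with $0\le j\le\nu$.

*A cover of size at most $j$ gives a feasible point with $\mathcal L\ge2B^{-j-1/4}$.* Let $\xi_v$ be the indicator of the cover, and choose the other $\xi_k$ so that the remaining $(-)$ deviations vanish. This determines $f^-$. In the $(+)$ channel, take $f_k^+=2B^{t_k}f_{k+1}^+$.

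We have $S_k^+\le2f_{k+1}^+$, so $f_k^+/S_k^+\ge B^{t_k}$. In the $(-)$ channel, $f_k^-/S_k^-\le f_k^-/f_{k+1}^-\le B^{g+1}$ at every site. Since each edge is covered, we also have $S_{e_0}^-\ge\max(f_{e_1}^-,f_{e_2}^-)=f_{e_0}^-$. The point is therefore feasible.

Every $(+)$ test has likelihood $(2/9)^M\ge(n+1)^{-2M}$. Every $(-)$ test starts at $o$ or at a vertex site, where $f^-$ is at least as large as at any later position. The lower bound in Eq. **10** applies, and

$$\mathcal L\ge(n+1)^{-N}B^{-j}=2B^{-j-1/4}.$$

*A feasible point with $\mathcal L\ge B^{-j-1/4}$ gives a cover of size at most $j$.* By Eq. **10**, $\sum_v|\xi_v|\le j+\frac14$, and every test with $\mu=M$ has deviation at most $\zeta$. In particular, $\xi_k\le\nu+\frac14+\zeta$ for all $k$. For an edge $e$, feasibility gives

$$S_{e_0}^-/f_{e_0}^-\ge S_{e_0}^+/f_{e_0}^+\ge f_{e_1}^+/f_{e_0}^+\ge B^{-\zeta}.$$

Since $n+1\le B^{1/(4N)}\le B^\zeta$, some $k>e_0$ has $f_k^-\ge B^{-2\zeta}f_{e_0}^-$. Hence

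$$\xi_k\ge\lambda_k-\lambda_{e_0}+1-3\zeta .$$

If $k$ came after $e_2$, the right side would be at least $\nu+2-3\zeta$, contradicting the upper bound on $\xi_k$. So $k\in\{e_1,e_2\}$, and some endpoint $v$ of $e$ has $\xi_v\ge1-4\zeta$. The vertices with this property form a cover of size at most $\sum_v|\xi_v|+4\zeta\nu\le j+\frac34$.

Consequently, any number between $\frac12\sup\mathcal L$ and $\sup\mathcal L$ is at least $B^{-j-1/4}$ exactly when a cover of size at most $j$ exists. ∎

## Interpretation

For the design of ref. 1, we have $D_k=R_k=\sum_{l>k}A_l$, and so

$$\hat r_k^+-\hat r_k^-=\log\Big(1+\frac{X_k}{\sum_{l>k}X_l}\Big)-\log\Big(1+\frac{Y_k}{\sum_{l>k}Y_l}\Big).$$

This is the quantity $\hat c\,\hat\theta_k$ of ref. 1. The first case of Theorem 1(c) then reduces to the main theorem of that paper, and the second case reduces to the formula of ref. 2. With several primers and flat curves, the only change is the usual risk-set adjustment for left truncation (7). The new content of Theorems 1 and 2 concerns the loss of long fragments.

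That loss affects how negative reactivities should be read. By Theorem 1(b), for falling curves and connected data, every ML estimate satisfies

$$c\,\theta_k\ge\max\{0,\hat r_k^+-\hat r_k^-\}\qquad(1\le k\le n).$$

Thus, correcting the channels separately, subtracting, and discarding negative values always gives a lower bound on the ML modification rates. The bound is exact for flat curves. With size selection, an inconsistency at one site can raise the estimate at another. In Proposition 1, the bound vanishes at every site although the ML estimate has $c>0$.

## Discussion

For known falling retention curves and unrestricted priming frequencies, the two-channel likelihood can be maximized to any prescribed relative accuracy in polynomial time, despite its suboptimal local maxima. The proof of Theorem 2 uses only that the constraints are order relations between stop probabilities. It therefore also covers a series of reagent concentrations with sitewise ordered stop probabilities, with $2n$ replaced by the total number of coordinates.

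Algorithm 2 is a complexity guarantee, and we have not implemented it. It controls the likelihood value, and its cost is polynomial in $N$ and $1/\varepsilon$ rather than in their logarithms. Algorithm 1 is much cheaper per step and is eventually exact under the assumptions of Corollary 1, but we have not bounded the depth required.

Our likelihood also differs from that of PROBer (6). We leave the priming frequencies free in each channel, and we require the origin and both ends of each read to be known. Finally, Theorem 3 uses class-specific curves whose weights have exponentially large ratios. The complexity for a single unimodal curve that depends only on fragment length remains open.
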